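# A Pairing Proof of the Expectation Formula for Determinantal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the main theorem of Mutný, Dereziński and Krause (2020). It states that when a principal block of a positive definite matrix $\mathbf M$ is drawn by determinantal sampling with parameter $\alpha$, its zero-padded inverse has mean $(\alpha\mathbf I+\mathbf M)^{-1}$. The shortest earlier proofs we know compute the normalizing constant of the distribution and then differentiate or perturb it. We show that both steps can be skipped. Cramer's rule for the $j$th unknown overwrites the $j$th column of a linear system, so its numerator does not depend on whether coordinate $j$ was sampled. Pairing each block $S$ with $S\cup\{j\}$ then gives the theorem. We also derive the inequality for singular matrices and the convergence rate of the Randomized Newton Method.

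## 1 INTRODUCTION

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and its curvature is bounded by a positive definite matrix $\mathbf M$. When $d$ is large, solving linear systems in $\mathbf M$ is expensive. The method of Qu et al. (2016) solves only the subsystem indexed by a random block of coordinates $\hat S$. Its progress per step is governed by the matrix $\mathbb E[(\mathbf M_{\hat S})^+]$.

Determinantal weights on the blocks make this matrix computable. Rodomanov and Kropotov (2020) treat blocks of fixed size. For blocks of random size, Mutný et al. (2020, Theorem 1) prove that
$$\mathbb E\big[(\mathbf M_{\hat S})^+\big]=(\alpha\mathbf I+\mathbf M)^{-1}.$$
They combine the rank-one update formula for determinants with the principal minor expansion
$$\det(\mathbf I+\mathbf M)=\sum_{S\subseteq[d]}\det(\mathbf M_{SS}).\tag{1}$$
The expectation formula appears earlier in work on maximum likelihood estimation by Brunel et al. (2017, equation (6.4)). They obtain it by differentiating (1), which is the simplest previous proof known to us. A version for projections is proved through rank-one updates by Dereziński et al. (2020, Lemma 5), and through differentiation by Chen et al. (2026, Lemma 7.4).

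All four of these proofs evaluate a sum of $2^d$ determinants. Ours evaluates no such sum. It shows that two sums have the same terms.

### 1.1 Contributions

- We prove the expectation formula for every $\mathbf M\succ\mathbf 0$ and $\alpha>0$ using only Cramer's rule and the determinant of a block triangular matrix. The complete argument is the first proof in Appendix A.1.
- The proof identifies the source of the regularizer $\alpha\mathbf I$: on average, the residual left by a block Newton step is $\alpha$ times the step.
- For completeness, we deduce the semidefinite inequality and the convergence rate stated by Mutný et al. (2020).

The statements below are known. Our contribution is the proof of Theorem 1.

### 1.2 Notation

Write $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, the principal submatrix on $S$ is $\mathbf M_{SS}$, and $\mathbf M_S$ is that submatrix padded with zeros to size $d\times d$. When $\mathbf M_{SS}$ is invertible, the pseudoinverse $(\mathbf M_S)^+$ is $(\mathbf M_{SS})^{-1}$ padded in the same way. Thus $h=(\mathbf M_S)^+b$ is the vector that vanishes outside $S$ and satisfies $(\mathbf Mh)_i=b_i$ for all $i\in S$. The empty submatrix has determinant $1$, and $(\mathbf M_\emptyset)^+=\mathbf 0$.

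## 2 ALGORITHM

The following assumption is used only in the convergence analysis.

**Assumption 1 (Smoothness and strong convexity).** The function $f$ is differentiable, and there are $\mathbf M\succ\mathbf 0$ and $\kappa\in(0,1]$ such that, for all $x,h\in\mathbb R^d$,
$$\frac\kappa2\,h^\top\mathbf Mh\;\le\; f(x+h)-f(x)-\nabla f(x)^\top h\;\le\;\frac12\,h^\top\mathbf Mh.$$

From a starting point $x_0$, the Randomized Newton Method draws independent copies $S_0,S_1,\dots$ of a random block $\hat S$ and sets
$$x_{k+1}=x_k-(\mathbf M_{S_k})^+\nabla f(x_k).\tag{2}$$

## 3 DETERMINANTAL SAMPLING

The blocks are drawn from a determinantal point process (DPP). See Kulesza and Taskar (2012) for background.

**Definition 1.** For $\mathbf M\succeq\mathbf 0$ and $\alpha>0$, we write $\hat S\sim\mathrm{DPP}(\frac1\alpha\mathbf M)$ if each $S\subseteq[d]$ is drawn with probability
$$\mathbb P(S)\;\propto\;\alpha^{-|S|}\det(\mathbf M_{SS}).$$

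We never need the value of the proportionality constant.

### 3.1 The expectation formula

**Theorem 1 (Brunel et al., 2017; Mutný et al., 2020).** Let $\mathbf M\succ\mathbf 0$, $\alpha>0$ and $\hat S\sim\mathrm{DPP}(\frac1\alpha\mathbf M)$. Then
$$\mathbb E\big[(\mathbf M_{\hat S})^+\big]=(\alpha\mathbf I+\mathbf M)^{-1}.$$

**Remark 1.** Under the weaker hypothesis $\mathbf M\succeq\mathbf 0$, we still have $\mathbb E[(\mathbf M_{\hat S})^+]\preceq(\alpha\mathbf I+\mathbf M)^{-1}$.

Both are proved in Appendix A.1. The idea is to split a vector as $b=\mathbf Mh+\alpha r$, with the step $h$ supported on the block and the scaled residual $r$ supported outside it. The contribution of $S\cup\{j\}$ to $\mathbb E[h_j]$ equals the contribution of $S$ to $\mathbb E[r_j]$. Hence $\mathbb E[h]=\mathbb E[r]$, and so $b=(\alpha\mathbf I+\mathbf M)\,\mathbb E[h]$.

### 3.2 Related techniques

The ingredients are classical. Our auxiliary matrices take some columns from $\mathbf M$ and the rest from $\alpha\mathbf I$. They occur in the usual proof of (1). Up to signs and scaling, they are also the complementary bases of linear complementarity theory (Cottle et al., 1992). There, comparing the solutions for $S$ and $S\cup\{j\}$ is a standard pivot step, whose sign pattern underlies the cube orientations of Stickney and Watson (1978). Summing over the insertion of one point is the device behind the Georgii–Nguyen–Zessin formula for point processes (Nguyen and Zessin, 1979).

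Cramer's rule has long been used together with the Cauchy–Binet formula to average solutions of subsystems (Berg, 1986; Ben-Tal and Teboulle, 1990; see also Kassel and Lévy, 2022). Dereziński and Mahoney (2019) compute determinant-weighted means of inverses by an induction on rank-one updates. We are not aware of an earlier proof of Theorem 1 by pairing alone.

## 4 CONVERGENCE ANALYSIS

Following Qu et al. (2016), define
$$\sigma(\hat S)=\kappa\,\lambda_{\min}\big(\mathbf M^{1/2}\,\mathbb E[(\mathbf M_{\hat S})^+]\,\mathbf M^{1/2}\big).$$
Theorem 1 expresses this quantity through the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\mathbf M$.

**Theorem 2 (Qu et al., 2016; Mutný et al., 2020).** Suppose that Assumption 1 holds and $\hat S\sim\mathrm{DPP}(\frac1\alpha\mathbf M)$. Let $f^*=\min f$. Then
$$\sigma(\hat S)=\frac{\kappa\lambda_d}{\lambda_d+\alpha},$$
and the iterates (2) satisfy
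$$\mathbb E[f(x_{k+1})-f^*]\le\big(1-\sigma(\hat S)\big)\,\mathbb E[f(x_k)-f^*].$$

## 5 CONCLUSION

The expectation formula for determinantal sampling follows from one application of Cramer's rule, compared across blocks that differ in one coordinate. The convergence rate of the Randomized Newton Method can therefore be derived directly from the definition of the sampling, without computing its normalizing constant.

## A PROOFS

### A.1 DPPs

**Proof of Theorem 1.** Fix $b\in\mathbb R^d$. For $S\subseteq[d]$, put $h^S=(\mathbf M_S)^+b$ and define $r^S$ by
$$\mathbf Mh^S+\alpha r^S=b.\tag{3}$$
Then $h^S$ vanishes outside $S$, and $r^S$ vanishes on $S$. So (3) says that $\mathbf B^S(h^S+r^S)=b$, where $\mathbf B^S$ has the columns of $\mathbf M$ at the positions in $S$ and the columns of $\alpha\mathbf I$ elsewhere.

With the indices of $S$ listed first, $\mathbf B^S$ is block triangular, with determinant $\alpha^{d-|S|}\det(\mathbf M_{SS})>0$. Hence $\mathbb P(S)=c\det(\mathbf B^S)$ for a constant $c$, and Cramer's rule gives
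$$\mathbb P(S)\,\big(h^S_j+r^S_j\big)=c\,\det\big(\mathbf B^S\text{ with column }j\text{ replaced by }b\big).$$
Adding $j$ to $S$ changes only column $j$ of $\mathbf B^S$, so it leaves the right side unchanged. Therefore
$$\mathbb P(S\cup\{j\})\;h_j^{S\cup\{j\}}=\mathbb P(S)\;r^S_j\qquad\text{whenever }j\notin S.\tag{4}$$
Summing over all $S$ that omit $j$ gives $\mathbb E[h^{\hat S}_j]=\mathbb E[r^{\hat S}_j]$, for every $j$. Taking expectations in (3) now yields $(\alpha\mathbf I+\mathbf M)\,\mathbb E[(\mathbf M_{\hat S})^+]\,b=b$. Since $b$ was arbitrary, the theorem follows. ∎

**Proof of Remark 1.** For $\varepsilon>0$, apply Theorem 1 to $\mathbf M+\varepsilon\mathbf I$, and write $\mathbb P_\varepsilon$ for the corresponding probabilities. Every term of the expectation is positive semidefinite. Discarding the blocks with $\mathbb P(S)=0$ therefore gives
$$\sum_{S:\,\mathbb P(S)>0}\mathbb P_\varepsilon(S)\,\big((\mathbf M+\varepsilon\mathbf I)_S\big)^+\;\preceq\;\big((\alpha+\varepsilon)\mathbf I+\mathbf M\big)^{-1}.$$
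Let $\varepsilon\to0$. The weights in Definition 1 are continuous in the matrix, and their sum is at least $1$ because of the empty set. Thus $\mathbb P_\varepsilon(S)\to\mathbb P(S)$. In each remaining term $\mathbf M_{SS}$ is invertible, so the padded inverse tends to $(\mathbf M_S)^+$. The limit is the claimed inequality. ∎

### A.2 Convergence Analysis

**Proof of Theorem 2.** By Theorem 1, the matrix in the definition of $\sigma(\hat S)$ has eigenvalues $\lambda_i/(\lambda_i+\alpha)$. The smallest occurs at $i=d$, which proves the first claim. In particular, $\kappa\,\mathbb E[(\mathbf M_{\hat S})^+]\succeq\sigma(\hat S)\,\mathbf M^{-1}$.

Let $g=\nabla f(x_k)$. Minimizing over $h$ the lower bound on $f(x_k+h)$ from Assumption 1 gives
$$f(x_k)-f^*\le\frac1{2\kappa}\,g^\top\mathbf M^{-1}g.$$
Since $(\mathbf M_S)^+\mathbf M(\mathbf M_S)^+=(\mathbf M_S)^+$, the upper bound in Assumption 1 gives
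$$f(x_k)-f(x_{k+1})\ge\frac12\,g^\top(\mathbf M_{S_k})^+g.$$
Consequently,
$$\mathbb E\big[f(x_k)-f(x_{k+1})\mid x_k\big]\;\ge\;\frac{\sigma(\hat S)}{2\kappa}\,g^\top\mathbf M^{-1}g\;\ge\;\sigma(\hat S)\,\big(f(x_k)-f^*\big).$$
Averaging over $x_k$ and rearranging proves the second claim. ∎

## B PAIRING VS DIFFERENTIATION

The proof of Brunel et al. (2017) also takes only a few lines once its two inputs are granted. These inputs are the expansion (1) and Jacobi's formula for the derivative of a determinant. Their standard derivations are as follows.

1. For (1), expand $\det(\mathbf I+\mathbf M)$ by multilinearity into the $2^d$ terms $\det(\mathbf B^S)$, with $\alpha=1$. Then evaluate each term as a *block triangular determinant*.
2. For Jacobi's formula, differentiate the cofactor expansion. Then convert the cofactors into entries of the inverse by *Cramer's rule*.

One then differentiates (1) in an arbitrary symmetric direction, converts the resulting trace identity into a matrix identity, and rescales to reach general $\alpha$.

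The two facts in italics are the only properties of determinants used in our proof of Theorem 1. Its prerequisites are thus a proper subset of those of the differentiation proof. The expansions, the differentiation, the passage through traces and the rescaling are all replaced by the observation that $\mathbf B^S$ and $\mathbf B^{S\cup\{j\}}$ agree outside column $j$. That observation also gives the finer identity (4), which holds for each pair of neighboring blocks before any averaging.
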